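\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\F{\mathcal F}
\def\e{\varepsilon}

\title{The tridiagonal model of multi-cut $\beta$-ensembles:\\
Brownian motion on the isospectral torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study, for every $\beta>0$, the tridiagonal model of the $\beta$-ensemble whose potential is a polynomial plus a logarithmic charge at the origin. Near row $(1-t)n$ the matrix is governed by the equilibrium measure of mass $t$. Consider an interval of $t$ on which this measure is regular with $g+1$ cuts. We prove that the matrix is locally close to the $g$-dimensional isospectral torus of the support. Its position on the torus is an explicit rotation plus a process whose limit points are Brownian bridges. Thus, with two or more cuts, the entries obey no law of large numbers. When the interval contains $t=1$, we identify the starting point of the bridge and its joint law with the numbers of eigenvalues in the cuts. For the generalized Gaussian ensemble the entries are asymptotically elliptic functions of a Brownian bridge, whose winding counts the positive eigenvalues.
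\end{abstract}

\section{Introduction}

For $\beta>0$ and a potential $V$, the $\beta$-ensemble is the probability measure
\begin{equation}\label{gas}
\frac1{Z_n}\,e^{-\frac{\beta n}2\sum_iV(\lambda_i)}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,d\lambda_1\cdots d\lambda_n .
\end{equation}
Bouali \cite{Bou} studied the generalized Gaussian ensemble, with weight $|x|^{2cn}e^{-nx^2}$. He showed that for $c>0$ the semicircle law is replaced by a law carried by two intervals, and he computed its energy.

For $c=0$, much of what is known at general $\beta$ rests on the tridiagonal model of Dumitriu and Edelman \cite{DE}. Such a model exists for every $V$ \cite{KRV}. Let $J_n$ be the Jacobi matrix with diagonal entries $a_1,\dots,a_n$, off-diagonal entries $b_1,\dots,b_{n-1}>0$, and density proportional to
\begin{equation}\label{model}
e^{-\frac{\beta n}2\tr V(J_n)}\prod_{k=1}^{n-1}b_k^{\beta(n-k)-1}.
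\end{equation}
Its eigenvalues have the law \eqref{gas}. For $\beta=1,2,4$, it is the matrix that the Lanczos algorithm produces from the invariant matrix ensemble. For uniformly convex polynomial $V$, Krishnapur, Rider and Vir\'ag \cite{KRV} used the concentration of its entries around deterministic values to prove edge universality. Convexity forces a single cut, so it excludes the generalized Gaussian ensemble.

In this work we describe $J_n$ in the presence of several cuts. Throughout,
\[
V(x)=V_0(x)-\kappa\log|x|,\qquad\kappa\ge0,
\]
where $V_0$ is a real polynomial of even degree $d\ge2$ with positive leading coefficient. Put $t=1-k/n$. On an interval of $t$ where the equilibrium measure of mass $t$ is regular with $g+1$ cuts, we prove that
\[
a_k=A_t\big(\xi_k-\Phi_n(t)\big)+o(1),\qquad b_k=B_t\big(\xi_k-\Phi_n(t)\big)+o(1)
\]
as $k,n\to\infty$. Here $A_t$ and $B_t$ are the functions on $\T^g=\R^g/\Z^g$ that parametrize the isospectral torus of the support, and $\Phi_n$ is explicit. The process $\xi$ converges along subsequences to a Brownian bridge, whose clock is $1/\beta$ times the capacitance matrix of the cuts. Informally, the torus is a flat direction of the energy, along which fluctuations of size $n^{-1/2}$ in successive rows add up.

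If the interval contains $t=1$, we determine the bridge completely (Theorem \ref{main}). This covers all $0<t\le1$ for the generalized Gaussian ensemble. On other intervals the bridge starts from a random point (Theorem \ref{later}), whose law we do not determine in general. We do obtain the full limit for a quartic potential, where the entries are random although the eigenvalues fill a single interval. Neighbourhoods of non-regular values of $t$ are not treated.

The closest earlier results are the following. Quasi-periodic asymptotics of recurrence coefficients are known for a fixed weight on several intervals \cite{Wid,PY,CSZ} and for the deterministic weight $e^{-nV}$ \cite{DKMVZ}. Gamboa, Nagel and Rouault \cite{GNR} proved a large deviation principle for the spectral measure in the multi-cut case, which controls any fixed number of rows. Ding and Trogdon \cite{DT} followed the Lanczos algorithm on multi-cut sample covariance matrices for a number of steps up to a small power of $n$. In all these results the leading term is deterministic. On the side of the eigenvalues, the numbers of particles in the cuts have a discrete Gaussian law. This was predicted in \cite{BDE} and proved by Shcherbina \cite{Shc} and by Borot and Guionnet \cite{BG}. We use their theorem as an input.

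The proof reveals the matrix one row at a time. The rows already seen act on the others through finitely many parameters. We show that these rows can be replaced by a bounded number of artificial rows, chosen to have a very small large deviation cost. It follows that, at every step, the conditional law of the numbers of eigenvalues in the cuts is a discrete Gaussian, whose centre records the current position on the torus. Conditional laws form a martingale, and this forces the centre to be Brownian.

Sections 2 and 3 collect the facts we need about potentials and about the isospectral torus. Section 4 states the results and studies the matrix conditioned on its first rows. Sections 5 and 6 contain the proofs of the main results.

\section{Logarithmic potential and equilibrium measure}

\subsection{The equilibrium measure of mass $t$}

Write $U^\mu(x)=\int\log\frac1{|x-y|}\,\mu(dy)$. For $t>0$, let $\mu_t$ minimize $\int U^\mu d\mu+\int Vd\mu$ among positive measures of mass $t$. Its support $S_t$ is compact, and avoids $0$ if $\kappa>0$. For a suitable constant $\ell_t$, the function $\mathcal V_t=2U^{\mu_t}+V-\ell_t$ is nonnegative and vanishes on $S_t$ \cite{ST}. The Cauchy transform $G_t(z)=\int(z-x)^{-1}\mu_t(dx)$ satisfies
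\begin{equation}\label{curve}
\big(V'(z)-2G_t(z)\big)^2=V'(z)^2-4\int\frac{V'(z)-V'(x)}{z-x}\,\mu_t(dx).
\end{equation}

We call $t$ \emph{regular of genus $g$} if $S_t$ consists of $g+1$ disjoint intervals $S^0_t<\dots<S^g_t$, if $\mathcal V_t>0$ off $S_t$, and if the density of $\mu_t$ is
\[
\rho_t=\frac1{2\pi}|h_t|\sqrt{|R_t|},\qquad h_t\neq0\text{ on }S_t .
\]
Here $R_t$ is the monic polynomial with simple zeros at the $2g+2$ endpoints, and $h_t=(V'-2G_t)/\sqrt{R_t}$. The function $h_t$ is a polynomial if $\kappa=0$, and $xh_t$ is a polynomial if $\kappa>0$. It has opposite signs on consecutive cuts. For $\kappa=0$, at most countably many $t$ fail to be regular \cite{KM}.

A \emph{regular interval} is an interval of regular values of the same genus. The endpoints of $S_t$ are the simple zeros of the rational function \eqref{curve}. Hence they, and $h_t$, are continuous in $t$ on a regular interval. By \cite{BR}, the sets $S_t$ increase and
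\begin{equation}\label{BR}
\mu_t=\int_0^t\omega_s\,ds,
\end{equation}
where $\omega_s$ is the equilibrium probability measure of $S_s$ without external field.

For regular $t$ and $1\le j\le g$, put $\Omega_t^j=\omega_t(S_t^j)$. Let $\nu_t^j$ be the signed measure of mass zero on $S_t$ whose potential is $1-\Omega_t^j$ on $S^j_t$ and $-\Omega_t^j$ on the other cuts. Its density is $\pm q_j/\sqrt{|R_t|}$, where the sign alternates from cut to cut and $q_1,\dots,q_g$ form a basis of the polynomials of degree less than $g$. This basis is continuous in $t$. We regard $\Omega_t$ and $\nu_t$ as vectors. The \emph{capacitance matrix} is
\[
\Gamma_t=\big(\nu_t^i(S_t^j)\big)_{1\le i,j\le g}.
\]
The number $2\pi\langle y,\Gamma_ty\rangle$ is the least Dirichlet integral of a function equal to $0$ on $S_t^0$ and to $y_j$ on $S_t^j$. So $\Gamma_t$ is positive definite and increases with $t$. The increase is strict: $S_t$ grows strictly, by \eqref{BR} and the boundedness of $\rho_t$, and for $y\ne0$ the minimizer is not constant on any real interval outside $S_t$.

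For a weight $w$ on $S_t$, define the vectors
\[
\chi_t(w)=\frac12\int\log w\;d\nu_t,\qquad
\Phi_n(t)=n\big(\mu_t(S_t^j)\big)_{1\le j\le g}-\frac2\beta\,\chi_t(\rho_t).
\]
Multiplying $w$ by a constant does not change $\chi_t(w)$. By \eqref{BR}, for fixed $L$ and uniformly on a compact regular interval,
\begin{equation}\label{drift}
\Phi_n(t+L/n)=\Phi_n(t)+L\Omega_t+o(1).
\end{equation}

\subsection{Two results on the eigenvalues}

Let $\P_{M,n}$ be the law of the $M\times M$ Jacobi matrix with density proportional to $e^{-\frac{\beta n}2\tr V(J)}\prod_{l<M}b_l^{\beta(M-l)-1}$. Thus $J_n$ has law $\P_{n,n}$. By \cite{DE,KRV}, the spectral measure at the first basis vector is
\begin{equation}\label{spectral}
\frac{\sum_j\gamma_j\delta_{\lambda_j}}{\sum_j\gamma_j}.
\end{equation}
Here $\lambda$ has the law \eqref{gas} with $M$ particles and the same factor $\beta n/2$. The $\gamma_j$ are independent Gamma variables of shape $\beta/2$ and rate $1$, independent of $\lambda$.

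\begin{proposition}[\cite{BAG}, {\cite[Section 3.1]{BG}}]\label{outliers}
Let $0<t\le1$.
\begin{enumerate}
\item If $F$ is closed and $\mathcal V_t>0$ on $F$, there is $c_0>0$ such that, for large $n$ and $M/n$ near $t$, the $\P_{M,n}$-probability that $F$ contains an eigenvalue is at most $e^{-c_0n}$.
\item If $M/n\to t$, the probability that the empirical measure leaves a given weak neighbourhood of $\mu_t/t$ is $O(e^{-Cn})$ for every $C$.
\end{enumerate}
\end{proposition}

For $\kappa>0$ one first applies the cited results to the continuous potential
\begin{equation}\label{tilde}
\widetilde V(x)=V_0(x)-\kappa\log\max(|x|,\e_0),
\end{equation}
which has the same equilibrium measure for small $\e_0$. One then uses that $V\ge\widetilde V$, with equality outside $(-\e_0,\e_0)$.

For $\theta\in\R^g$, let $\mathcal D_t(\theta)$ be the probability measure on $\Z^g$ with weights proportional to
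\[
\exp\Big(-\frac\beta2\big\langle z-\theta,\Gamma_t^{-1}(z-\theta)\big\rangle\Big).
\]
By a \emph{neighbourhood of the cuts} we mean a union $\Lambda$ of $g+1$ disjoint compact intervals, each containing one cut in its interior, with $0\notin\Lambda$ if $\kappa>0$. We write $N=(N_1,\dots,N_g)$, where $N_j$ is the number of eigenvalues in the interval around $S_t^j$.

\begin{theorem}[Shcherbina \cite{Shc}; Borot and Guionnet \cite{BG}]\label{theta}
Let $t=M/n$ converge to $t_*$ within a regular interval, and let $\Lambda$ be a neighbourhood of the cuts of $S_{t_*}$. Let $\varphi$ vary in a compact family of functions that are real on $\Lambda$ and holomorphic in a fixed complex neighbourhood of $\Lambda$. Then, uniformly in $\varphi$,
\[
\E_{M,n}\Big[e^{\sum_j\varphi(\lambda_j)};\ \lambda\in\Lambda^M\Big]=\exp\Big(n\int\varphi\,d\mu_t+O(1)\Big).
\]
Under the probability measure obtained by this restriction and tilt, the law of $N$ is within $o(1)$ in total variation of
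\[
\mathcal D_t\Big(\Phi_n(t)+\chi_t(\rho_t)+\frac1\beta\int\varphi\,d\nu_t\Big).
\]
\end{theorem}

This is the leading order of \cite[Theorems 1.4 and 1.5]{BG}, whose expansions are uniform on compact sets of parameters. To translate the notation, note that changing the filling numbers by $y$ adds $\langle y,\Gamma_t^{-1}\nu_t\rangle$ to $n\mu_t$, to first order. The energy term of the expansion changes by $-\frac\beta2\langle y,\Gamma_t^{-1}y\rangle$. The next term changes by $\langle y,\Gamma_t^{-1}\int(\varphi+(\frac\beta2-1)\log\rho_t)\,d\nu_t\rangle$.

\section{Isospectral torus: some basic results}

In this section $t$ is regular. The isospectral torus of $S_t$ is the set of two-sided Jacobi matrices that have spectrum $S_t$ and are reflectionless on it. The last condition means that, on $S_t$, the boundary value of the Weyl solution at $-\infty$ is proportional to the complex conjugate of the one at $+\infty$. For a weight $w$ on $S_t$, let $J(w)$ be the half-infinite Jacobi matrix whose spectral measure is proportional to $w\,dx$. We denote its entries by $a_l(w),b_l(w)$, $l\ge1$.

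\begin{theorem}[Widom \cite{Wid}; see also \cite{PY,CSZ}]\label{widom}
There are continuous functions $A_t$ and $B_t>0$ on $\T^g$ with the following properties. If $\mathcal J_t(\alpha)$ has entries $A_t(\alpha+l\Omega_t)$, $B_t(\alpha+l\Omega_t)$, $l\in\Z$, then $\mathcal J_t$ is a homeomorphism of $\T^g$ onto the isospectral torus. If $\int\log w\,d\omega_t>-\infty$, then, as $l\to\infty$,
\[
a_l(w)-A_t\big(\chi_t(w)+l\Omega_t\big)\to0,\qquad b_l(w)-B_t\big(\chi_t(w)+l\Omega_t\big)\to0 .
\]
\end{theorem}

In the language of these papers, $\chi_t(w)$ is the character of the Szeg\H o function of $w$.

A \emph{head} of length $k$ is a list $H=(a_1,b_1,\dots,a_k,b_k)$ with $b_l>0$. We write $H_k(w)$ for the head of $J(w)$. A head of length $k$ corresponds, by a diffeomorphism, to the moments of orders $1,\dots,2k$ of the spectral measure. For a Jacobi matrix $T$, called the \emph{tail}, let $H\circ T$ be the Jacobi matrix whose entries are those of $H$ followed by those of $T$. The entry $b_k$ joins the $k\times k$ matrix of $H$ to $T$. Lidskii's inequality therefore gives
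\begin{equation}\label{lidskii}
\big|\tr f(H\circ T)-\tr f(H)-\tr f(T)\big|\le2b_k\,\mathrm{Lip}(f).
\end{equation}

Given $H$, define $u_0=0$, $u_1=1$ and $b_{l-1}u_{l-1}+a_lu_l+b_lu_{l+1}=0$ for $1\le l\le k$. For $k>d$, the \emph{state} of $H$ is
\[
X(H)=\big((a_l,b_l)_{k-d<l\le k},\ [u_k:u_{k+1}]\big)\in\big(\R\times(0,\infty)\big)^d\times\R\mathrm P^1 .
\]
If $\kappa=0$, the last coordinate is omitted. The map $X$ is a submersion. Indeed, if a dot denotes $\partial/\partial a_1$, the Wronskian $b_l(u_l\dot u_{l+1}-u_{l+1}\dot u_l)$ equals $-1$ for all $l\ge1$.

The state $X_t^*(\alpha)$ of $\mathcal J_t(\alpha)$ is defined by the same formula with $k=0$. In this case $u$ is the solution of $\mathcal J_t(\alpha)u=0$ that is square summable at $-\infty$. When $\kappa>0$ it exists and is unique up to a factor, because $0\notin S_t$.

\begin{lemma}\label{riccati}
Let $\kappa>0$. Consider a sequence of finite or half-infinite Jacobi matrices with uniformly bounded inverses, and their heads of lengths $k\to\infty$. Suppose that, for each $l\le0$, the entries of index $k+l$ converge to the entries of index $l$ of $\mathcal J_t(\alpha)$. Then the states of these heads converge to $X^*_t(\alpha)$.
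\end{lemma}

\begin{proof}
Rescale $u$ so that $u_k^2+u_{k+1}^2=1$. The matrix maps $(u_1,\dots,u_k,0,\dots)$ to a vector of norm $b_k$, so $\sum_{l\le k}u_l^2$ is bounded. Every limit point of $(u_{k+l})_{l\le1}$ is therefore a nonzero solution that is square summable at $-\infty$.
\end{proof}

For Bernstein--Szeg\H o weights, Theorem \ref{widom} becomes exact. This is classical (see \cite{Peh}). We include the argument because we also need the last coordinate of the state.

\begin{lemma}\label{BS}
Let $Q$ be a real polynomial with no zero on $S_t$ and with opposite signs on consecutive cuts. Let $w=\sqrt{|R_t|}/|Q|$. Then the two differences in Theorem \ref{widom} vanish for $l>\deg Q+1$. If moreover $\kappa=0$ or $Q(0)=0$, then
\[
X(H_k(w))=X_t^*\big(\chi_t(w)+k\Omega_t\big)\qquad\text{for }k>\deg Q+d .
\]
\end{lemma}

\begin{proof}
Rescale $w$ and $Q$ so that $w=\sqrt{R_t(x+i0)}/(\pi iQ)$ is a probability density. Let $p_l$ be its orthonormal polynomials, and put
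\[
\psi_l(z)=\int\frac{p_{l-1}(x)w(x)}{x-z}\,dx,\qquad y_l=Q\psi_l-2\sqrt{R_t}\,p_{l-1}.
\]
Both sequences are holomorphic off $S_t$ and solve the three-term recurrence for $l\ge2$. The first is the Weyl solution at $+\infty$. The jump of $\psi_l$ across $S_t$ gives
\begin{equation}\label{jump}
y_l(x\pm i0)=Q(x)\,\psi_l(x\mp i0),\qquad x\in S_t .
\end{equation}
Hence $\psi_ly_l$ is a polynomial. Since $\psi_l$ has order $z^{-l}$ at infinity, its degree is $g$ for $l>\deg Q$.

The Stieltjes transform of $J(w)$ with its first $l$ rows and columns removed is $-\psi_{l+1}/(b_l\psi_l)$. By \eqref{jump} it continues to the second sheet of $\sqrt{R_t}$ as $-y_{l+1}/(b_ly_l)$. On the two sheets together it has at most $g$ finite poles, and one simple pole at infinity. It is thus a minimal Herglotz function, and these are exactly the Stieltjes transforms of right halves of matrices in the isospectral torus \cite[Part I]{CSZ}. Theorem \ref{widom} identifies the point of the torus, because translations of $\T^g$ are isometries.

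By \eqref{jump} and the reflectionless property, $y$ is proportional to the Weyl solution at $-\infty$ of this two-sided matrix. This holds on $S_t$, hence everywhere. If $\kappa>0$ and $Q(0)=0$, then $y_l(0)=-2\sqrt{R_t(0)}\,u_l$ with $R_t(0)\ne0$. This proves the last assertion.
\end{proof}

\section{The tridiagonal model}

\subsection{Asymptotics of the entries}

Let $[t_0,t_1]$ be a regular interval and let $\theta\in\T^g$. Consider a centred Gaussian process with independent increments and covariance $\Gamma_t/\beta$ at time $t$. We denote by $W^\theta$ this process conditioned to lie in $\theta+\Z^g$ at time $t_1$. Explicitly, $W^\theta_{t_1}$ takes the value $x\in\theta+\Z^g$ with probability proportional to $\exp(-\frac\beta2\langle x,\Gamma_{t_1}^{-1}x\rangle)$, and
\begin{equation}\label{bridge}
W^\theta_t=\Gamma_t\big(\Gamma_{t_1}^{-1}W^\theta_{t_1}+Y_t\big),\qquad t_0\le t\le t_1 .
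\end{equation}
Here $Y$ is a continuous centred Gaussian process, independent of $W_{t_1}^\theta$. It has independent increments as $t$ decreases, and covariance $(\Gamma_t^{-1}-\Gamma_{t_1}^{-1})/\beta$. Modulo $\Z^g$, the process $W^\theta$ is a Brownian bridge on the torus.

In the following statements, row $k$ of $J_n$ is given the time $t(k)=1-k/n$. A sequence $(\xi_k)$ is viewed as a step function of $t$, and convergence in law refers to the uniform norm.

\begin{theorem}\label{main}
Let $\beta>0$, let $[t_0,1]$ be a regular interval of genus $g$, and let $k_n\to\infty$. Put $\theta_n=\Phi_n(1)+\chi_1(\rho_1)$. There are random vectors $\xi_k\in\R^g$, $0\le k\le(1-t_0)n$, which are functions of $J_n$ and have the following properties.
\begin{enumerate}
\item In probability, uniformly for $k_n\le k\le(1-t_0)n$, and with $t=t(k)$,
\begin{equation}\label{asym}
a_k=A_t\big(\xi_k-\Phi_n(t)\big)+o(1),\qquad b_k=B_t\big(\xi_k-\Phi_n(t)\big)+o(1).
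\end{equation}
\item We have $\xi_0=\theta_n-N$, where $N$ counts the eigenvalues of $J_n$ near the cuts $S_1^1,\dots,S_1^g$.
\item Along any sequence on which $\theta_n\to\theta$ in $\T^g$, the process $\xi$ converges in law to $W^\theta$.
\end{enumerate}
\end{theorem}

For $1\ll k\ll n$ we have $\xi_k=\theta_n+o(1)$ modulo $\Z^g$, so the entries are deterministic to leading order. For $g\ge1$ and $k$ of order $n$ they are not, because $Y_t$ is nondegenerate and $\mathcal J_t$ is injective. The next theorem makes no assumption at $t=1$.

\begin{theorem}\label{later}
Let $\beta>0$, and let $[t_0,t_1]$ be contained in an open regular subinterval of $(0,1)$. There are random vectors $\xi_k$ such that \eqref{asym} holds in probability, uniformly for $t(k)\in[t_0,t_1]$. Every subsequence has a further subsequence along which $\xi$ converges in law to a mixture, over $\theta\in\T^g$, of the processes $W^\theta$.
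\end{theorem}

\begin{corollary}\label{examples}
Suppose that $V$ is even and $S_t=[-r_+,-r_-]\cup[r_-,r_+]$. Let $\sn,\cn,\dn$ be the Jacobi elliptic functions of modulus $r_-/r_+$, with quarter periods $K$ and $K'$. Then $\Gamma_t=K'/(2\pi K)$, and \eqref{asym} reads
\begin{equation}\label{elliptic}
\begin{aligned}
a_k&=-(-1)^{n-k}\,r_-\sn(4K\xi_k)+o(1),\\
b_k&=\tfrac12\big(r_+\dn(4K\xi_k)-(-1)^{n-k}\,r_-\cn(4K\xi_k)\big)+o(1).
\end{aligned}
\end{equation}
\begin{enumerate}
\item For the generalized Gaussian ensemble, $V=\frac2\beta(x^2-2c\log|x|)$ with $c>0$, Theorem \ref{main} applies for every $t_0>0$, with
\[
r_\pm=\tfrac12\big(\sqrt{\beta t+4c}\pm\sqrt{\beta t}\big).
\]
Let $N$ be the number of positive eigenvalues. Along even $n$, and along odd $n$, the pair $(n/2-N,\xi)$ converges in law to $(W_1,W)$, where
\[
W_t=\frac{\Gamma_t}{\Gamma_1}\,W_1+\beta^{-1/2}\,\mathrm{br}(\Gamma_t)
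\]
and $\mathrm{br}$ is an independent standard Brownian bridge on $[0,\Gamma_1]$.
\item For $V=\frac14(x^2-\tau)^2$ with $0<\tau\le2$, formula \eqref{elliptic} holds on compact subsets of $0<t<\tau^2/4$, with $r_\pm^2=\tau\pm2\sqrt t$. The process $\xi$ can be chosen to converge to a standard Brownian motion evaluated at time $\Gamma_t/\beta$.
\end{enumerate}
\end{corollary}

In the first case $\Gamma_t\to0$ as $t\to0$, so the limiting path ends at $0$. From the top of the matrix to the bottom, it winds $N-n/2$ times around the circle.

\subsection{The law of the tail}

\begin{lemma}\label{markov}
Under $\P_{M,n}$, the law of the tail $T$ given a head $H$ of length $k>d$ depends only on $n$, on the size $m=M-k$ of $T$, and on the state $X(H)$.
\end{lemma}

\begin{proof}
The conditional density is proportional to
\[
e^{-\frac{\beta n}2\tr V_0(H\circ T)}\,|\det(H\circ T)|^{\beta\kappa n/2}\prod_{l<m}b_l(T)^{\beta(m-l)-1}.
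\]
The terms of the trace that involve $T$ involve only the last $d$ pairs of $H$. If $T'$ is $T$ without its first row and column, then
\[
\det(H\circ T)=(-1)^kb_1\cdots b_k\,\big(u_{k+1}\det T+b_ku_k\det T'\big).\qedhere
\]
\end{proof}

We may therefore replace a long head by any short head with the same state. We now construct short heads that are convenient to condition on.

Until the end of Section 5, fix a regular interval $I=[t_0,t_1]\subset(0,1]$ and a neighbourhood $\Lambda^*$ of the cuts of $S_{t_1}$. It is also a neighbourhood of the cuts of $S_t$ for all $t\in I$, and we use it to define $N$. For a polynomial $P$ that is positive on $S_t$, put
\[
w_{t,P}=\frac{\rho_t}{tP}.
\]
We call the pair $(t,P)$ \emph{admissible} if $t\in I$, if $\int w_{t,P}=1$, and if there are a neighbourhood $\Lambda\subset\Lambda^*$ of the cuts of $S_t$ and $c_0>0$ such that
\begin{equation}\label{adm}
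P>0\text{ on }\Lambda,\qquad\beta\int\log P\,d\mu_t<c_0,\qquad\P_{M,n}(\lambda\notin\Lambda^M)\le e^{-c_0n}.
\end{equation}
The last bound is required for large $n$ and all $M/n$ near $t$. Admissibility is an open condition among normalized pairs of bounded degree, and $(t,1)$ is admissible.

The polynomial $P$ may be negative in the gaps. The middle condition in \eqref{adm} will ensure that imposing the first moments of $w_{t,P}$ costs less than moving an eigenvalue out of $\Lambda$.

\begin{proposition}\label{cover}\leavevmode
\begin{enumerate}
\item The state $X_t^*(\alpha)$, and hence $A_t(\alpha)$ and $B_t(\alpha)$, are continuous on $I\times\T^g$.
\item There are $L>d$ and a compact set $\mathcal A$ of admissible pairs of degree at most $2L$ with the following property. For each $\e>0$ there is $\delta>0$ such that every state within $2\delta$ of some $X_t^*(\alpha)$ equals $X(H_L(w_{t,P}))$ for a pair $(t,P)\in\mathcal A$ satisfying
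\[
\mathrm{dist}_{\T^g}\big(\chi_t(w_{t,P})+L\Omega_t,\ \alpha\big)\le\e .
\]
\item Uniformly on any compact set of admissible pairs of bounded degree, the distance between $X(H_k(w_{t,P}))$ and $X_t^*(\chi_t(w_{t,P})+k\Omega_t)$ tends to $0$ as $k\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: every point of the torus is reached at small cost.}
Fix $s\in I$ and $\alpha_0\in\T^g$. Choose a neighbourhood $\Lambda\subset\Lambda^*$ of the cuts of $S_s$ on which $h_s\neq0$, and take $c_0$ from Proposition \ref{outliers}. We claim that there is a continuous $f\ge0$ with
\begin{equation}\label{cheap}
\beta\int f\,d\mu_s<c_0,\qquad\chi_s(\rho_se^{-f})=\alpha_0\pmod{\Z^g}.
\end{equation}

Take $g$ distinct endpoints $x_1,\dots,x_g$ of $S_s$. Let $f_i\ge0$ be continuous and supported within distance $r$ of $x_i$, with $\int_{S_s}f_i|R_s|^{-1/2}dx=1$. As $r\to0$,
\[
\int f_i\,d\mu_s=O(r),\qquad\int f_i\,d\nu_s\longrightarrow\pm\big(q_j(x_i)\big)_{1\le j\le g}.
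\]
The limit vectors are linearly independent. So, for small $r$, the combinations of the $\int f_i\,d\nu_s$ with coefficients in a fixed bounded subset of $[0,\infty)$ cover a cube of side $2$. A corresponding combination of the $f_i$ satisfies \eqref{cheap} when $r$ is small.

\textbf{Step 2: polynomial weights.}
By the Weierstrass theorem, choose a polynomial $Q$ such that $h_sQ$ is uniformly close to $e^f$ on $\Lambda$. If $\kappa>0$ we also require $Q(0)=0$, so that $h_tQ$ is a polynomial. Choose polynomials $\varphi_i$ with $\int\varphi_i\,d\nu_s^j=\delta_{ij}$. For small $y\in\R^g$ and $t$ near $s$, let $P$ be the normalized multiple of
\[
h_tQ\Big(1+\sum_iy_i\varphi_i\Big).
\]
Then $w_{t,P}$ is a weight of the kind considered in Lemma \ref{BS}. The constant that normalizes $e^f$ is at most $1$, because $f\ge0$. Thus, by \eqref{cheap}, the pair $(t,P)$ is admissible if the approximation is good enough.

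The dependence of $\chi_t(w_{t,P})$ on $y$ is through $-\frac12\int\log(1+\sum y_i\varphi_i)\,d\nu_t$. This map does not involve $Q$, and it is a local diffeomorphism at $y=0$. For a good enough approximation, we can therefore solve $\chi_t(w_{t,P})=\alpha$ for $y$, continuously in $(t,\alpha)$ near $(s,\alpha_0)$.

Cover $I\times\T^g$ by finitely many compact neighbourhoods of this kind. The resulting pairs form a compact set $\mathcal A_0$ of bounded degree. For a large enough $L$, Lemma \ref{BS} gives
\[
X(H_L(w_{t,P}))=X_t^*(\alpha+L\Omega_t)
\]
for all of them. This proves (1), and shows that $\mathcal A_0$ produces every state $X_t^*(\alpha)$.

\textbf{Step 3: nearby states.}
On polynomials of degree at most $2L$, the map
\begin{equation}\label{momentmap}
P\longmapsto\Big(\int x^iP^{-1}d\mu_t\Big)_{0\le i\le2L}
\end{equation}
has the negative definite derivative $-(\int x^{i+j}P^{-2}d\mu_t)_{i,j}$. Since $X$ is a submersion, so is $P\mapsto X(H_L(w_{t,P}))$, and its derivative is continuous in $(t,P)$. These maps are therefore open, uniformly at the points of $\mathcal A_0$. This proves (2), with $\mathcal A$ a small compact neighbourhood of $\mathcal A_0$.

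\textbf{Step 4: uniform convergence.}
Let two weights on a fixed bounded interval have ratio $1+O(\e)$, and let $p_l,\tilde p_l$ be their monic orthogonal polynomials. By the extremal property, the respective norms of $p_l$ and $\tilde p_l$ have ratio $1+O(\e)$. In the norm of the first weight,
\[
\|\tilde p_l-p_l\|^2=\|\tilde p_l\|^2-\|p_l\|^2=O(\e)\|p_l\|^2 .
\]
Since $b_l=\|p_l\|/\|p_{l-1}\|$ and $a_{l+1}=\langle xp_l,p_l\rangle/\|p_l\|^2$, the entries of the two Jacobi matrices differ by $O(\sqrt\e)$, uniformly in $l$.

Near any given admissible pair, one polynomial $Q$ satisfies $|h_tQ/P-1|\le\e$ on $S_t$. Compare $w_{t,P}$ with $\sqrt{|R_t|}/|Q|$, whose value of $\chi_t$ differs by $O(\e)$. Lemma \ref{BS} and part (1) show that the convergence in Theorem \ref{widom} is uniform on compact sets of pairs. Lemma \ref{riccati}, applied along convergent subsequences, handles the last coordinate of the state. This proves (3).
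\end{proof}

\subsection{Conditioning on a head}

Let $L\ge0$, and let $(t,P)$ be admissible, with $t=M/n$ and $\deg P\le2L$. We denote by $\P^{P,L}_{M,n}$ the law $\P_{M,n}$ conditioned on having the head $H_L(w_{t,P})$. In particular $\P_{M,n}^{1,0}=\P_{M,n}$. Conditional laws are defined by integrating densities along fibres, so they do not depend on the choice of coordinates.

\begin{proposition}\label{conditional}
Fix $L$. The following hold under $\P^{P,L}_{M,n}$ as $n\to\infty$, uniformly for $(t,P)$ in a compact set of admissible pairs.
\begin{enumerate}
\item Fix $k$ and $\e>0$. With probability at least $1-n^{-2}$, the spectrum lies in $\Lambda^*$ and the head of length $k$ is within $\e$ of $H_k(w_{t,P})$.
\item The law of $N$ is within $o(1)$ in total variation of $\mathcal D_t\big(\Phi_n(t)+\chi_t(w_{t,P})\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
It is enough to treat a convergent sequence of pairs. Let $\Lambda$ and $c_0$ satisfy \eqref{adm} for the limit. Write $w=w_{t,P}$, $D=2L+1$ and $v(x)=(1,x,\dots,x^{2L})$. In \eqref{spectral}, the sum $\sum\gamma_j$ is independent of the spectral measure. So our conditioning amounts to $Z=y$, where
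\[
Z=\sum_j\gamma_jv(\lambda_j),\qquad y=\frac{\beta M}2\int vw\,dx=\frac{\beta n}2\int\frac vP\,d\mu_t .
\]
Let $f(\lambda)$ be the density of $Z$ at $y$, given $\lambda$. The conditional law of $\lambda$ is proportional to $f(\lambda)\,\P_{M,n}(d\lambda)$.

Let $\mathcal G$ be the event that $\lambda\in\Lambda^M$ and that the empirical measure lies in a small fixed neighbourhood of its limit. By \eqref{adm} and Proposition \ref{outliers}, $\P_{M,n}(\mathcal G^c)\le2e^{-c_0n}$.

\textbf{Step 1: a change of measure.}
When $Z=y$ we have $\sum\gamma_jP(\lambda_j)=\sum\gamma_j$, because $\int Pw=\int w=1$. Hence, for $\lambda\in\Lambda^M$, giving $\gamma_j$ the rate $P(\lambda_j)$ does not change the law of $\gamma$ given $Z=y$. Moreover
\begin{equation}\label{tilt}
f(\lambda)=\hat f(\lambda)\prod_jP(\lambda_j)^{-\beta/2},
\end{equation}
where $\hat f(\lambda)$ is the density of $Z$ at $y$ for the new rates. Let $\widehat\P$ be the law of $\lambda$ in Theorem \ref{theta} with $\varphi=-\frac\beta2\log P$.

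\textbf{Step 2: a local limit theorem.}
For the new rates, the characteristic function of $Z$ at $\zeta\in\R^D$ is
\[
\prod_j\Big(1-i\,\frac{\langle\zeta,v(\lambda_j)\rangle}{P(\lambda_j)}\Big)^{-\beta/2}.
\]
On $\mathcal G$, a fixed positive fraction of the eigenvalues satisfy $|\langle\zeta,v(\lambda_j)\rangle|\ge c_1|\zeta|$. The modulus of the product is therefore at most $(1+c_2|\zeta|^2)^{-c_2M}$. By Fourier inversion, $M^{D/2}\hat f$ is bounded on $\mathcal G$.

Given $\lambda$, the mean of $Z$ is $\frac\beta2\sum v(\lambda_j)/P(\lambda_j)$. Theorem \ref{theta}, applied to $\varphi\pm x^i/P$, shows that this mean differs from $y$ by $O(1)$ in $\widehat\P$-probability. The covariance of $Z/\sqrt M$ converges to a positive definite matrix. Dominated convergence in the inversion formula now shows that $M^{D/2}\hat f$ tends to a positive constant in $\widehat\P$-probability. With \eqref{tilt} and Theorem \ref{theta}, this gives
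\begin{equation}\label{mass}
\E_{M,n}[f;\mathcal G]\ge c_3M^{-D/2}\exp\Big(-\frac{\beta n}2\int\log P\,d\mu_t\Big).
\end{equation}

\textbf{Step 3: the other configurations.}
For every $\lambda$,
\[
f(\lambda)\le\int_{\R^D}\prod_j\big(1+\langle\zeta,v(\lambda_j)\rangle^2\big)^{-\beta/4}d\zeta .
\]
Fix an integer $q>2/\beta$, and keep only the factors belonging to $q$ disjoint $D$-tuples of eigenvalues. H\"older's inequality and a linear change of variables bound the integral by $C\prod_{i\le q}|\Delta_i|^{-1/q}$, where $\Delta_i$ is the Vandermonde determinant of the $i$-th tuple. Taking the geometric mean over all choices of tuples, we obtain
\[
f(\lambda)\le C\,|\Delta(\lambda)|^{-\binom D2/\binom M2},\qquad\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j).
\]
The partition function is at least $e^{-Cn^2}$, so $\E_{M,n}|\Delta|^{-\beta}\le e^{Cn^2}$. Jensen's inequality then gives $\E_{M,n}f^2\le C$, and therefore
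\[
\E_{M,n}[f;\mathcal G^c]\le Ce^{-c_0n/2}.
\]
By \eqref{adm}, this is exponentially smaller than \eqref{mass}.

\textbf{Step 4: conclusion.}
By Steps 2 and 3, the conditional law of $\lambda$ is within $o(1)$ of $\widehat\P$ in total variation. Theorem \ref{theta} gives (2), since $\chi_t(\rho_t)-\frac12\int\log P\,d\nu_t=\chi_t(w)$.

For (1), split the ordered eigenvalues into those of odd and of even rank. On $\mathcal G$, each half has an empirical measure close to $\mu_t/t$. Fix $i\le2k$. For the new rates, the sum of $\frac2{\beta M}\gamma_j\lambda_j^i$ over one half is close to $\frac12\int x^iw$, except with exponentially small probability. By the estimate of Step 2, the contribution of the other half to $Z$ has density at most $CM^{-D/2}$. So the exceptional probability remains exponentially small after conditioning on $Z=y$. The first $2k$ moments of the spectral measure are thus as close as we wish to those of $w$, provided that the neighbourhood defining $\mathcal G$ is small. This proves (1).
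\end{proof}

\section{Proof of Theorem \ref{main}}

We work in a slightly more general setting, which will also serve for Theorem \ref{later}. Let $J$ have law $\P^{P_0,L_0}_{M,n}$. Here $L_0$ is fixed, $M/n\to t_1$, and $(M/n,P_0)$ stays in a compact set of admissible pairs. Put $t(k)=(M-k)/n$, and let $k$ range over the nonnegative integers with $t(k)\in I$.

Let $H_k$ be the head of $J$ of length $k$, let $\F_k$ be the $\sigma$-field it generates, and let $\pi_k$ be the law of $N=N(J)$ given $\F_k$.

\begin{proposition}\label{tracking}
Let $k_n\to\infty$. There are $\F_k$-measurable vectors $\Theta_k\in\R^g$, with
\[
\Theta_0=\Phi_n(M/n)+\chi_{M/n}(w_{M/n,P_0}),
\]
such that, in probability and uniformly in $P_0$,
\begin{align}
&\max_k\big\|\pi_k-\mathcal D_{t(k)}(\Theta_k)\big\|_{\rm TV}\to0,\label{TV}\\
&\max_{k\ge k_n}\ \mathrm{dist}\Big(X(H_k),\ X^*_{t(k)}\big(\Theta_k-\Phi_n(t(k))\big)\Big)\to0.\label{geom}
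\end{align}
\end{proposition}

\begin{proof}
Fix $\e>0$, and take $L$, $\mathcal A$ and $\delta\le\e$ from Proposition \ref{cover}. Call an index $k\ge\max(L,L_0)$ \emph{good} if $X(H_k)$ is within $\delta$ of $X^*_{t(k)}(\alpha)$ for some $\alpha$.

Let $k$ be good, and put $t'=t(k)+L/n$. For large $n$ there is $(t',P')\in\mathcal A$ such that $H'=H_L(w_{t',P'})$ has the same state as $H_k$, and
\begin{equation}\label{phase}
\mathrm{dist}_{\T^g}\big(\chi_{t'}(w_{t',P'})+L\Omega_{t'},\ \alpha\big)\le\e .
\end{equation}
Write $J=H_k\circ T$. By Lemma \ref{markov}, given $\F_k$, the matrix $H'\circ T$ has law $\P^{P',L}_{nt',n}$.

\textbf{Step 1: the matrix stays near the torus.}
By Proposition \ref{cover}(3), choose $L'\ge1$ such that $X(H_{L+L'}(w_{t,P}))$ is within $\delta/2$ of $X_t^*(\T^g)$ for all $(t,P)\in\mathcal A$. The state $X(H_{k+L'})$ is a continuous function of $X(H_k)$ and of the first $L'$ pairs of $T$. So, if $k$ is good, Proposition \ref{conditional}(1) shows that $k+L'$ is good with conditional probability at least $1-n^{-2}$.

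The same two propositions apply to $J$ itself. They give a fixed $k_0$ such that the indices $k_0,\dots,k_0+L'-1$ are good with probability tending to $1$. By a union bound, all $k\ge k_0$ are good with probability tending to $1$.

\textbf{Step 2: changing the head translates $N$.}
By Proposition \ref{conditional}(1) and Doob's inequality, the conditional probability given $\F_k$ that $J$ has an eigenvalue outside $\Lambda^*$ tends to $0$ in probability, uniformly in $k$. Let $k$ be good, and fix $L''$ and $\e'>0$. Consider the event that $H_k\circ T$ and $H'\circ T$ both have their spectrum in $\Lambda^*$, and that the first $L''$ pairs of $T$ are within $\e'$ of the corresponding entries of $J(w_{t',P'})$. Its conditional probability is $1-o(1)$.

Let $f_j$ be a smooth function equal to $1$ on the $j$-th interval of $\Lambda^*$ and to $0$ on the others. On our event,
\[
N_j(H_k\circ T)-N_j(H'\circ T)=\tr f_j(H_k)-\tr f_j(H')+\partial f_j(H_k,T)-\partial f_j(H',T),
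\]
where $\partial f(H,T)=\tr f(H\circ T)-\tr f(H)-\tr f(T)$. All these matrices have norm bounded in terms of $\Lambda^*$. By \eqref{lidskii}, replacing $f_j$ by a fixed polynomial that is close to it in $C^1$ changes $\partial f_j$ by at most $1/10$. For a polynomial $f$, the quantity $\partial f(H,T)$ is a polynomial in a bounded number of entries near the junction.

Hence, for suitable $L''$ and $\e'$ independent of $k$ and $n$, the right side varies by less than $1$ on our event. It is an integer, so it is constant there.

\textbf{Step 3: conclusion.}
Combine Step 2 with Proposition \ref{conditional}(2) for $H'\circ T$. For good $k$, the law $\pi_k$ is within $o(1)$ of $\mathcal D_{t(k)}(\Theta_k)$ for some
\[
\Theta_k\in\Phi_n(t')+\chi_{t'}(w_{t',P'})+\Z^g .
\]
By \eqref{drift} and \eqref{phase}, $\Theta_k-\Phi_n(t(k))$ is within $\e+o(1)$ of $\alpha$ in $\T^g$.

For $k<k_0$ we take $\Theta_k=\Theta_0$. If $k\le L_0$, then $\F_k$ is trivial and Proposition \ref{conditional}(2) applies directly. If $L_0<k<k_0$, then $H_k-H_k(w_{M/n,P_0})\to0$ in probability. Since \eqref{momentmap} is a local diffeomorphism, $H_k=H_k(w_{M/n,P})$ for an admissible $P$ of degree at most $2k$ with $P-P_0\to0$. Proposition \ref{conditional}(2) applies again.

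This proves \eqref{TV}, and \eqref{geom} for $k\ge k_0$, up to errors that tend to $0$ with $\e$. We can make $\Theta_k$ measurable by taking the first suitable point of a countable dense set. Finally, let $\e\to0$ so slowly that $k_0\le k_n$ and the exceptional probabilities still tend to $0$.
\end{proof}

The next lemma shows that \eqref{TV} alone determines the law of $\Theta$. The limit is the stochastic localization of a discrete Gaussian, in the sense of Eldan \cite{Eld}.

\begin{lemma}\label{localization}
Suppose that \eqref{TV} holds and that $\Theta_0\to\theta$ in $\T^g$. Then the process $\Theta_k-N$ converges in law to $W^\theta$.
\end{lemma}

\begin{proof}
Subtracting a deterministic integer vector from $N$ and $\Theta$, we may assume that $\Theta_0\to\theta$ in $\R^g$. Then $N$ converges in law to $\mathcal D_{t_1}(\theta)$. By \eqref{TV} and Doob's inequality for the martingale $\pi_k(\{|z|>r\})$, the variable $\max_k|\Theta_k|$ is tight.

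Fix $z\in\Z^g$, and let $\mathbb Q$ be the law conditioned on $N=z$. The probability of this event is bounded below. Put $C_k=\beta\Gamma_{t(k)}^{-1}$ and $\eta_k=C_k(\Theta_k-z)$. For $e\in\Z^g$, the ratio $M_k^e=\pi_k(z+e)/\pi_k(z)$ is a $\mathbb Q$-supermartingale. By \eqref{TV},
\begin{equation}\label{expmart}
M_k^e=\big(1+o(1)\big)\exp\Big(\langle e,\eta_k\rangle-\frac12\langle e,C_ke\rangle\Big)
\end{equation}
in probability, uniformly in $k$.

\textbf{Step 1: tightness.}
Let $\sigma\le\sigma'\le\sigma+o(n)$ be stopping times, and put $Z_\pm=M^{\pm e}_{\sigma'}/M^{\pm e}_\sigma$, with $0/0=0$. Then $\E_{\mathbb Q}Z_\pm\le1$, and $Z_+Z_-\to1$ in probability by \eqref{expmart}. By Fatou's lemma,
\[
\E_{\mathbb Q}\big(\sqrt{Z_+}-\sqrt{Z_-}\big)^2\le2-2\,\E_{\mathbb Q}\sqrt{Z_+Z_-}\longrightarrow0 .
\]
Hence $\eta_{\sigma'}-\eta_\sigma\to0$ in probability. By Aldous' criterion \cite{Ald}, $\Theta$ is tight in the Skorokhod topology under each $\mathbb Q$. Since $N$ is tight, so is the pair $(N,\Theta)$.

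\textbf{Step 2: identification.}
Consider a limit point, with time running from $t_1$ down to $t_0$. By \eqref{TV} and bounded convergence, the law of $N$ given the past of $\Theta$ is $\mathcal D_t(\Theta_t)$. This law charges every lattice point. Therefore
\[
\exp\Big(\langle e,\eta_t\rangle-\frac12\langle e,C_te\rangle\Big)
\]
is a true $\mathbb Q$-martingale for every $e\in\Z^g$.

Let $y$ be an increment of $\langle e,\eta\rangle$, and let $s\ge0$ be the corresponding increment of $\langle e,Ce\rangle$. The martingales for $\pm e$ and $\pm2e$ give
\[
\E_{\mathbb Q}\,y^4\le\E_{\mathbb Q}\big(2\sinh(y/2)\big)^4=2\exp(2s)-8\exp(s/2)+6=O(s^2).
\]
Summing over fine partitions shows that $\eta$ has no jumps. It is thus a continuous semimartingale. It\^o's formula for $e$ and $-e$ shows that $\langle e,\eta\rangle$ has no drift and has bracket $\langle e,(C_t-C_{t_1})e\rangle$.

By L\'evy's theorem, $\eta_t-\eta_{t_1}$ is a centred Gaussian process with independent increments and covariance $C_t-C_{t_1}$, whatever the value of $z$. This is \eqref{bridge}, with $Y=(\eta-\eta_{t_1})/\beta$. The limit is continuous, so the convergence holds for the uniform norm.
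\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $t_1=1$, $M=n$, $L_0=0$ and $P_0=1$. Then $\Theta_0=\theta_n$. Put $\xi_k=\Theta_k-N$, which gives (2). Since $N\in\Z^g$, assertion (1) follows from \eqref{geom}. Assertion (3) is Lemma \ref{localization}.
\end{proof}

\section{Proofs of Theorem \ref{later} and Corollary \ref{examples}}

We use Remling's form of the Denisov--Rakhmanov theorem \cite{Rem}. Let $S$ be a finite union of compact intervals. Suppose that a bounded half-infinite Jacobi matrix has essential spectrum $S$, and that its spectral measure has positive density almost everywhere on $S$. Then all its right limits belong to the isospectral torus of $S$. The estimates in Step 2 below are a weak form of the large deviation upper bound of \cite{GNR}.

\begin{proof}[Proof of Theorem \ref{later}]
Choose $t_2\in(t_1,1)$ such that $I=[t_0,t_2]$ is regular. Take $L$, $\mathcal A$ and $\delta$ from Proposition \ref{cover} for this interval, with $\e=1$. Put $k_*=\lceil(1-t_2)n\rceil+L$ and $m=n-k_*$, and write $J_n=H_{k_*}\circ T$. We first show that, for some fixed $\ell$, with probability tending to $1$,
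\begin{equation}\label{entry}
\mathrm{dist}\big(X(H_k),X^*_{t_2}(\T^g)\big)\le\delta\quad\text{for some }k\in[k_*,k_*+\ell].
\end{equation}

\textbf{Step 1: comparison with a tail that has no head.}
By Proposition \ref{outliers}, there are $E$ and $\e_0$ such that, with probability tending to $1$, the spectrum of $J_n$ lies in $[-E,E]$ and, if $\kappa>0$, avoids $[-\e_0,\e_0]$. The same holds for the potential $\widetilde V$ of \eqref{tilde}. The two laws are then close in total variation, so we may prove \eqref{entry} for $\widetilde V$, which is locally Lipschitz.

Let $\P'$ be the law $\P_{m,n}$ for $\widetilde V$, conditioned on having norm at most $E$. By \eqref{lidskii}, on the event $\|J_n\|\le E$ the law of $T$ is at most $e^{C_0n}\,\P'$, for a constant $C_0$.

By Lemma \ref{riccati}, there are $r$ and $\delta'>0$ with the following property. On the event above, \eqref{entry} holds as soon as some $r$ consecutive pairs among the first $\ell$ pairs of $T$ are at distance less than $\delta'$ from those of a matrix $\mathcal J_{t_2}(\alpha)$. Let $\mathcal K_\ell$ be the set of probability measures on $[-E,E]$ whose Jacobi matrix contains no such block among its first $\ell$ pairs. These sets are compact and decreasing.

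It suffices to show that every $\sigma\in\bigcap_\ell\mathcal K_\ell$ has an open neighbourhood of $\P'$-probability at most $e^{-(C_0+1)n}$ for large $n$. Indeed, finitely many such neighbourhoods then cover some $\mathcal K_\ell$.

\textbf{Step 2: avoiding the torus is too costly.}
Let $\sigma\in\bigcap_\ell\mathcal K_\ell$ and $\bar\mu=\mu_{t_2}/t_2$. By Remling's theorem, one of the following two cases occurs.

In the first case, $\bar\mu$ is not absolutely continuous with respect to $\sigma$. There is then a closed set $F$ with $\sigma(F)=0$ and $\bar\mu(F)=2p>0$. Given $\e>0$, take an open set $F'\supset F$ with $\sigma(\overline{F'})<\e$. By Proposition \ref{outliers}(2), we may assume that $F'$ contains at least $pm$ eigenvalues. By \eqref{spectral}, the total weight of $\lceil pm\rceil$ given eigenvalues has a Beta law. It is less than $\e$ with probability at most $C^m\e^{\beta pm/2}$. For small $\e$, the measures giving mass less than $\e$ to $\overline{F'}$ form the required neighbourhood.

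In the second case, the support of $\sigma$ has infinitely many points outside some closed neighbourhood $\Lambda$ of $S_{t_2}$. For any given $j$, all measures close enough to $\sigma$ then have at least $j$ support points outside $\Lambda$. Under $\P'$, given the other eigenvalues, $\lambda_1$ has a density on $[-E,E]$ proportional to
\[
\exp\Big(-\frac{\beta n}2\widetilde V(x)+\beta\sum_{i\ge2}\log|x-\lambda_i|\Big).
\]
Suppose that the empirical measure of the others is close enough to $\bar\mu$. By lower semicontinuity of potentials, the integral of this function off $\Lambda$ is at most
\[
\exp\Big(-\frac{\beta n}2\big(\ell_{t_2}+c_1-\e\big)\Big),
\]
where $c_1>0$ depends only on $\Lambda$ and $\e$ is arbitrarily small. The whole integral is at least $\exp(-\frac{\beta n}2(\ell_{t_2}+\e))$. This follows from Jensen's inequality with respect to $\bar\mu$, which has a bounded density and a continuous potential.

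So the conditional probability of $\lambda_1\notin\Lambda$ is at most $e^{-c_2n}$. Applying this bound $j$ times, we find that $j$ eigenvalues lie outside $\Lambda$ with probability at most $m^je^{-c_2jn}$, up to the error in Proposition \ref{outliers}(2). A large $j$ gives the required neighbourhood. This proves \eqref{entry}.

\textbf{Step 3: restarting.}
Let $k_1$ be the first index satisfying \eqref{entry}, and put $M=n-k_1+L$. By Proposition \ref{cover}(2), $H_{k_1}$ has the same state as $H_L(w_{M/n,P_0})$ for some $(M/n,P_0)\in\mathcal A$, which can be chosen measurably. Replace the head $H_{k_1}$ by this one.

By Lemma \ref{markov}, the new matrix has conditional law $\P^{P_0,L}_{M,n}$. It shares its tail with $J_n$, and the common rows have the same times $t$. Apply Proposition \ref{tracking} and Lemma \ref{localization} to it, conditionally on $H_{k_1}$. We obtain \eqref{asym}, with a process $\xi$ whose limit points are mixtures of the bridges on $[t_0,t_2]$.

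For the unconditioned Gaussian process, the law of the value modulo $\Z^g$ at time $t_2$ depends on the path up to $t_1$ only through its value modulo $\Z^g$ at time $t_1$. So the restriction of each of these bridges to $[t_0,t_1]$ is a mixture of the bridges on $[t_0,t_1]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
By symmetry $\Omega_t=1/2$. The integral of $|R_t|^{-1/2}$ is $2K/r_+$ over the gap and $K'/r_+$ over each cut. Hence
\[
\nu_t(dx)=\frac{r_+}{2\pi K}\,\frac{\mathrm{sgn}\,x}{\sqrt{|R_t(x)|}}\,dx,\qquad\Gamma_t=\frac{K'}{2\pi K},\qquad\int x\,d\nu_t=\frac{r_+}{2K}.
\]
In particular $\chi_t$ vanishes on even weights, and $\Phi_n(t(k))=(n-k)/2$.

For an even weight $w$ the diagonal of $J(w)$ vanishes. Its two-periodic limit has spectrum $S_t$, so the off-diagonal entries of the limit are $(r_+\pm r_-)/2$. The larger value occurs at odd indices, since otherwise $J(w)$ would have a square summable null vector. Thus
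\[
A_t(0)=A_t(\tfrac12)=0,\qquad B_t(0)=\tfrac12(r_+-r_-),\qquad B_t(\tfrac12)=\tfrac12(r_++r_-).
\]
As functions of $s$, the entries of $J(e^{sx}w)$ solve the Toda equations
\[
\dot a_l=b_l^2-b_{l-1}^2,\qquad\dot b_l=\tfrac12b_l(a_{l+1}-a_l).
\]
We have $\chi_t(e^{sx}w)=sr_+/(4K)$. By Theorem \ref{widom} and bounded convergence in the integrated equations, the entries of $\mathcal J_t(sr_+/(4K))$ solve them too. The solution with the above initial values is
\[
A_t(\alpha)=-r_-\sn(4K\alpha),\qquad B_t(\alpha)=\tfrac12\big(r_+\dn(4K\alpha)-r_-\cn(4K\alpha)\big),
\]
as one checks by differentiation. This gives \eqref{elliptic}.

In case (1), $r_-r_+=c$ and $(r_+-r_-)^2=\beta t$. These relations say that
\[
G_t(z)=\frac12V'(z)-\frac2{\beta z}\sqrt{R_t(z)}
\]
has no pole at $0$ and behaves like $t/z$ at infinity. This is the Cauchy transform of the measure found in \cite{Bou}, rescaled to mass $t$. We have $h_t=4/(\beta x)$, and the sign of $\mathcal V_t'=h_t\sqrt{R_t}$ shows that $\mathcal V_t>0$ off $S_t$. So every $t>0$ is regular of genus $1$. Since $\theta_n=n/2$, Theorem \ref{main} gives the claim.

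In case (2), for $t<\tau^2/4$ we have in the same way $R_t=(x^2-\tau)^2-4t$ and $h_t=x$. These values of $t$ are regular of genus $1$. As $t_1$ increases to $\tau^2/4$, the modulus tends to $0$ and $\Gamma_{t_1}\to\infty$. In \eqref{bridge}, the term $\Gamma_{t_1}^{-1}W^\theta_{t_1}$ then tends to $0$ in probability, uniformly in $\theta$. The covariance of $Y_t$ tends to $(\beta\Gamma_t)^{-1}$. By time inversion, $\Gamma_tY_t$ converges to a Brownian motion at time $\Gamma_t/\beta$. It remains to apply Theorem \ref{later} with $t_1$ increasing slowly enough.
\end{proof}

\end{document}
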